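# A SHORT PROOF OF ROOT-N CONSISTENCY FOR PROPENSITY SCORE SUBCLASSIFICATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Wang, Zhang, Richardson and Zhou state that the propensity score subclassification estimator is consistent when the number of subclasses $K$ diverges, and root-$N$ consistent when also $K/\sqrt N\to\infty$ and $K\log K/N\to0$. We obtain both conclusions from one bound, $O_p(1/K+1/\sqrt N)$. It follows from an identity for pairs of units, and holds for arbitrary square-integrable outcomes. One hypothesis has to change, because the theorem is false as printed: we give a counterexample that meets all of its conditions. We therefore replace its assumption on correlations between subclasses by an assumption on how the score is fitted. This admits independent fits, rounded fits and, given a suitable continuous covariate, the ordinary maximum likelihood fit on the same sample.

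## 1 Introduction

Subclassification on the propensity score is a standard way to adjust for measured confounders (Rosenbaum and Rubin, 1983, 1984). The analyst sorts the units by a fitted score, cuts the list into $K$ groups, and averages the treatment contrasts over the groups. With $K$ fixed, some confounding survives however large the sample is (Lunceford and Davidian, 2004). The main theorem of Wang et al. (2016), the first theorem of their Section 3.2, says how fast $K$ should grow to remove it.

Their proof starts from the asymptotic normality of the Horvitz–Thompson estimator and passes through an infeasible intermediate estimator. It then expands moments, inverse moments and cross moments of the treated counts, which it takes to be truncated binomial. This last step disregards the fact that subclasses fitted on the same sample depend on the treatments.

In this paper, we compare each subclass directly with the mean of its own potential outcomes. Written as a sum over pairs of units, the error has an expectation that can be read off, and a crude bound on its variance is enough. For subclasses formed without the treatments, little more is needed. A separate lemma carries the result over to the maximum likelihood fit.

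We reach both conclusions of Wang et al., for the same estimator and outcomes and for a wider range of $K$. We do not prove their statement verbatim, since Proposition 1 shows that it fails without some restriction on the fit.

Section 2 fixes notation and recalls the earlier theorem. Section 3 states our results and compares them with previous work, and Section 4 notes what remains open. All proofs are in the Supplementary Material below.

## 2 Background

### 2.1 The propensity score

Let $(X_i,Z_i,Y_i(0),Y_i(1))$, $i=1,\dots,N$, be independent copies of covariates, a binary treatment and two potential outcomes. We observe $Y=Y(Z)$ and wish to estimate $\Delta=E\{Y(1)-Y(0)\}$. Write $\pi(X)=\mathrm{pr}(Z=1\mid X)$ and $\pi_i=\pi(X_i)$, and let $\hat\pi_i$ be the fitted score. In a parametric model $\pi(X;b)$, $b\in\mathbb R^d$, the true value $\beta$ is an interior point and $\hat\pi_i=\pi(X_i;\hat\beta)$.

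**Assumption 1.** $Z$ is independent of $\{Y(0),Y(1)\}$ given $X$.

### 2.2 The subclassification estimator

Let $R_i=\#\{l:\hat\pi_l\le\hat\pi_i\}$, and put unit $i$ in subclass $\lceil KR_i/N\rceil$, where $K=K(N)$. This cuts the fitted scores at their sample quantiles. Ties may instead be broken by index, with no effect on the proofs. The estimator is
$$
\hat\Delta=\sum_B\frac{|B|}{N}\,(\bar Y_{1B}-\bar Y_{0B}),
$$
where $B$ runs over the nonempty subclasses and $\bar Y_{zB}$ is the mean outcome of the units in $B$ with $Z_i=z$. It is well defined on the event $W_N$ that every such $B$ contains both treatment groups.

Wang et al. impose the following conditions, their Assumptions S1–S6.

- (R1) $\Delta$ and $\beta$ are interior points of compact parameter sets.
- (R2) $\pi(X)$ has interval support and a Lipschitz quantile function, and $\pi(X;b)$ is bounded away from 0 and 1 uniformly in $b$.
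- (R3) The model is correct, and $\max_i|\hat\pi_i-\pi_i|=O_p(N^{-1/2})$.
- (R4) $\pi(X;b)$ is twice continuously differentiable in $b$.
- (R5) $E(Y^2)$ and $E\|\partial_b\pi(X;\beta)\|^2$ are finite.
- (R6) The numbers $n_{1k}$ of treated units in the subclasses satisfy $\max_{k\ne j}|\mathrm{cov}(n_{1k},n_{1j}\mid\text{subclass memberships})|=O_p(N/K^2)$.

Their theorem assumes these conditions, Assumption 1, and that $\hat\Delta$ is well defined. It asserts consistency if $K\to\infty$, and root-$N$ consistency if moreover $K/\sqrt N\to\infty$ and $K\log K/N\to0$.

## 3 Main results

### 3.1 Fitting the propensity score

Condition (R3) controls the values of the fitted scores, but $\hat\Delta$ depends only on their order. Very small errors can rearrange that order in a way that (R6) does not detect.

**Proposition 1.** *There are a population, a one-parameter model, and an estimator $\hat\beta$ that uses no outcomes, with the following properties. Whenever $K\to\infty$ and $K\log K/N\to0$, Assumption 1 and (R1)–(R6) hold and $\mathrm{pr}(W_N)\to1$, but $\hat\Delta$ is inconsistent. Moreover, $\hat\beta$ lies within $e^{-N}$ of the maximum likelihood estimator with probability tending to one.*

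We therefore keep parts of (R2), (R3) and (R5), and specify the fit in place of (R6).

**Assumption 2.** For some $\eta>0$, $\eta\le\pi(X)\le1-\eta$. The quantile function $Q$ of $\pi(X)$ is Lipschitz, $E(Y^2)<\infty$, and $\max_i|\hat\pi_i-\pi_i|=O_p(N^{-1/2})$.

**Assumption 3.** One of the following holds.

(a) *Independent fit.* The fitted scores depend only on $X_1,\dots,X_N$ and on data independent of the sample.

(b) *Rounded fit.* $\hat\beta$ is root-$N$ consistent and takes values in $N^{-1/2}\mathbb Z^d$.

(c) *Exact fit.* $\hat\beta$ is a root-$N$ consistent solution of the likelihood equation, or of another estimating equation, and the regularity conditions of Section S1 hold.

Cases (a) and (b) add no condition on the population. Case (c) includes maximum likelihood in logistic, probit and complementary log-log regression with bounded covariates of full rank, provided one covariate has a nonzero coefficient and a continuous density given the others.

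### 3.2 Choice of the number of subclasses

**Theorem 1.** *Under Assumptions 1–3, if $K\to\infty$, then*
$$
(\hat\Delta-\Delta)\,1_{W_N}=O_p\!\left(\frac1K+\frac1{\sqrt N}\right).
$$
*In particular, suppose that $\hat\Delta$ is well defined with probability tending to one. Then it is consistent, and it is root-$N$ consistent whenever $K/\sqrt N$ is bounded away from zero.*

The condition $K\log K/N\to0$ plays no part in the error bound. An upper limit on $K$ is needed only to make the estimator well defined, which is a hypothesis here as in the earlier theorem.

### 3.3 Relation to earlier work

We know of no proof of the rate statement other than the argument of Wang et al. Like them, we use Lipschitz quantiles and uniform convergence of sample quantiles to see that subclasses are narrow. Lemma 1 below replaces the rest of their argument: the limit theory for the Horvitz–Thompson estimator, the intermediate estimator, the truncated binomial expansions and the covariances between subclasses. Holding the potential outcomes fixed in that lemma is Neyman's classical device.

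Lemma 2 handles the dependence of the subclasses on the treatments, and has no counterpart in the earlier proof. Pimentel and Huang (2024) discuss a related dependence in matched designs. In the theory of propensity score matching, the usual remedy is Le Cam's discretization (van der Vaart, 1998, §5.7), as in Abadie and Imbens (2016), He and Han (2024) and Galvao et al. (2026). Our case (b) borrows that device.

For case (c) we perturb the sample slightly in total variation. This idea comes from the stratification method (Davydov et al., 1998) and from the perturbative couplings of Chatterjee (2019). Here we move only units whose scores are far from the subclasses under study, so that those subclasses are affected only through $\hat\beta$.

## 4 Discussion

Theorem 1 concerns a deterministic sequence $K(N)$. We make no claim about the data-dependent choice of $K$ that Wang et al. recommend in practice. Nor does the theorem cover the unrounded maximum likelihood fit when the covariates violate Assumption 4 below. The end of Section S5 shows that this assumption cannot simply be deleted from case (c). We do not know whether it can be deleted for logistic regression.

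---

# SUPPLEMENTARY MATERIAL

Throughout, $C$ denotes constants that do not depend on $N$.

## S1 Regularity conditions for the exact fit

This section is used only in case (c). There $\hat\beta$ is a function of $(X_i,Z_i)_{i\le N}$ that, with probability tending to one, solves
$$
\sum_{i=1}^N\psi(X_i,Z_i;b)=0,\qquad \psi(X,Z;b)=a(X;b)\{Z-\pi(X;b)\}\in\mathbb R^d. \tag{S1.1}
$$
The likelihood equation has $a=\partial_b\pi/\{\pi(1-\pi)\}$.

**Assumption 4.** The covariates can be written as $X=x(U,V)$, where $U$ is uniform on $[0,1]$ and independent of $V$. For some closed ball $\mathcal B$ centred at $\beta$:

(i) for each $v$, the functions $a$ and $\pi$ are $C^1$ in $(u,b)\in[0,1]\times\mathcal B$, and at $b=\beta$ the function $\pi$ is $C^2$ in $u$;

(ii) $E\sup_{b\in\mathcal B}\|\partial_b\psi\|<\infty$;

(iii) at $b=\beta$, no $\lambda\ne0$ satisfies $\lambda^\top a\,\partial_u\pi=0$ almost surely.

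Only the law of the data matters, so we may take the treatment and outcomes to depend on $(U,V)$ only through $X$.

For example, let $\pi(X;b)=\Lambda(X^\top b)$, where $\Lambda:\mathbb R\to(0,1)$ is $C^2$ with $\Lambda'>0$, and use the likelihood equation. Suppose that $X$ is bounded, $E(XX^\top)$ is nonsingular, and $\beta_1\neq0$. Suppose also that, given the other covariates, the first has a density bounded away from zero on some interval. The interval may depend on the other covariates, so any continuous density qualifies.

This conditional law is a mixture of the uniform law on the interval and a remainder, a standard splitting (see Bally and Caramellino, 2015, §4.1). Let $V$ record the other covariates, the choice of component and a draw from the remainder. On the uniform component, take the first covariate to be affine in $U$. Then (i) and (ii) are immediate.

For (iii), such a $\lambda$ has $\lambda^\top X=0$ almost surely on the uniform component, which forces $\lambda_1=0$. That component has positive probability given the other covariates. Hence $\lambda^\top X=0$ almost surely, and $\lambda=0$.

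## S2 Proof of Theorem 1

Take any sequence $M=M(N)\to\infty$ such that $\delta=M(1/K+1/\sqrt N)\to0$. Since $M$ may grow arbitrarily slowly, it suffices to prove that $|\hat\Delta-\Delta|1_{W_N}\le CM\delta$ with probability tending to one. Call a set of units *narrow* if their true scores differ by at most $\delta$.

**Step 1: the subclasses are narrow.** Write $\pi_i=Q(\omega_i)$ with $\omega_i$ independent and uniform. The score $\hat\pi_i$ is the $R_i$-th smallest fitted score, and sorting two lists does not increase their maximum distance. Hence
$$
\max_i|\pi_i-Q(R_i/N)|\le2\max_i|\hat\pi_i-\pi_i|+C\max_r|\omega_{(r)}-r/N|=O_p(N^{-1/2}),
$$
because the Kolmogorov–Smirnov statistic is $O_p(N^{-1/2})$. Within a subclass, $Q(R_i/N)$ varies by at most $C/K$. So all subclasses are narrow with probability tending to one.

**Step 2: narrow sets chosen without the treatments.** The following lemma is proved in Section S3.

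**Lemma 1.** *Let $Z_1,\dots,Z_N$ be independent Bernoulli variables with means $\pi_i\ge\eta$, and let $y_1,\dots,y_N$ be real numbers. For a set $B$ of units, let $\bar y_B$ be the mean of $y_i$ over $B$, and put*
$$
D_B=|B|\,\frac{\sum_{i\in B}Z_i(y_i-\bar y_B)}{\sum_{i\in B}Z_i},\qquad 0/0=0 .
$$
*For any fixed family of disjoint narrow sets,*
$$
E\Big(\sum_BD_B\Big)^2\le C(1+N\delta^2)\sum_{i=1}^Ny_i^2,
$$
*where $C$ depends only on $\eta$.*

Let $e(B)$ be $D_B$ computed from $(Z_i,Y_i(1))$ minus $D_B$ computed from $(1-Z_i,Y_i(0))$. On $W_N$,
$$
\hat\Delta-\Delta=\frac1N\sum_{i=1}^N\{Y_i(1)-Y_i(0)-\Delta\}+\frac1N\sum_{\text{subclasses }B}e(B).
$$
Assumptions 1 and 2 give $E\{Y(z)^2\}\le E(Y^2)/\eta$, so the first term is $O_p(N^{-1/2})$. It remains to bound the second term by $CM\delta$.

Let $\mathcal G$ be generated by the covariates, the potential outcomes and, in case (a), the independent data. Given $\mathcal G$, the $Z_i$ are independent Bernoulli variables with means $\pi_i$. Since $N\delta^2\ge1$, Lemma 1 and Markov's inequality give
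$$
\mathrm{pr}\Big\{\Big|\sum_Be(B)\Big|>NM\delta\Big\}\le\frac{C}{M^2} \tag{S2.1}
$$
for every $\mathcal G$-measurable family of disjoint narrow sets.

In case (a), apply (S2.1) to the narrow subclasses. By Step 1, this proves the theorem.

In case (b), with probability tending to one, $\hat\beta$ is among the $\lfloor M\rfloor$ grid points nearest to $\beta$. Apply (S2.1) to the narrow subclasses formed at each of these points. The union bound is $C/M\to0$, which proves the theorem.

**Step 3: the exact fit.** For an interval $I$, let $\mathcal L_I$ record $(X_i,Z_i,Y_i(0),Y_i(1))$ for each unit with $\pi_i\in I$. For every other unit, it records only whether $\pi_i$ lies below or above $I$. The next lemma, proved in Section S4, lets us treat $\hat\beta$ as fixed in any event that involves only these data.

**Lemma 2.** *In case (c), for each $t\in[0,1]$ there is an $\varepsilon>0$ such that $I=[t-3\varepsilon,t+3\varepsilon]$ has the following property. Let $A_N(b)$ be events whose indicators are measurable functions of $(\mathcal L_I,b)$. If $\sup_b\mathrm{pr}\{A_N(b)\}\to0$, then $\mathrm{pr}\{A_N(\hat\beta)\}\to0$.*

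By compactness, $[0,1]$ splits into finitely many disjoint intervals $J$, each contained in $(t-\varepsilon,t+\varepsilon)$ for one of these pairs $(t,\varepsilon)$. Fix $J$. For the units with $|\pi_i-t|\le2\varepsilon$, define
$$
R_i(b)=\#\{l:\pi_l<t-3\varepsilon\}+\#\{l:\pi_l\in I,\ \pi(X_l;b)\le\pi(X_i;b)\},
$$
and group these units by the value of $\lceil KR_i(b)/N\rceil$. Let $G_J(b)$ be the sum of $e(B)$ over the narrow groups whose smallest true score lies in $J$. This is a function of $(\mathcal L_I,b)$, and (S2.1) applies to it for each fixed $b$. By Lemma 2, $|G_J(\hat\beta)|\le NM\delta$ with probability tending to one.

With probability tending to one we also have that $\max_i|\hat\pi_i-\pi_i|\le\varepsilon/2$, that $\delta\le\varepsilon$, and that all subclasses are narrow. The first fact gives $R_i(\hat\beta)=R_i$. The other two show that a subclass with a true score in $J$ consists entirely of units with $|\pi_i-t|\le2\varepsilon$. Thus $G_J(\hat\beta)$ is the sum of $e(B)$ over the actual subclasses whose smallest true score lies in $J$. Summing over the finitely many $J$ completes the proof. ∎

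## S3 Proof of Lemma 1

Fix a narrow set $B$ of size $n\ge2$; singletons have $D_B=0$. Let indices run over $B$, and put $S=\sum Z_i$, $S_{ij}=S-Z_i-Z_j$ and $c_i=y_i-\bar y_B$. We have $n\sum Z_ic_i=\sum_{i<j}(Z_i-Z_j)(y_i-y_j)$, and $S=1+S_{ij}$ whenever $Z_i\ne Z_j$. Therefore
$$
D_B=\sum_{i<j}\frac{(Z_i-Z_j)(y_i-y_j)}{1+S_{ij}} .
$$
In each term the numerator and denominator are independent. Moreover $|E(Z_i-Z_j)|\le\delta$, and
$$
E\frac1{1+S_{ij}}=\int_0^1E(1-s)^{S_{ij}}\,ds\le\int_0^1(1-\eta s)^{n-2}\,ds\le\frac1{(n-1)\eta}.
$$
Since $\sum_{i<j}|y_i-y_j|\le(n-1)\sum|y_i|$, we get $|ED_B|\le(\delta/\eta)\sum|y_i|$.

Next, $\sum c_i=0$ gives $E(\sum Z_ic_i)^2\le\sum c_i^2+(\delta\sum|c_i|)^2\le(1+n\delta^2)\sum c_i^2$. If $S\ge n\eta/2$, then $|D_B|\le(2/\eta)|\sum Z_ic_i|$. The opposite event has probability at most $e^{-n\eta^2/2}$ by Hoeffding's inequality, and always $D_B^2\le n^2\sum c_i^2$. Since $n^2e^{-n\eta^2/2}$ is bounded, $ED_B^2\le C(1+N\delta^2)\sum_{i\in B}y_i^2$.

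Disjoint sets give independent variables $D_B$, so by the Cauchy–Schwarz inequality
$$
E\Big(\sum_BD_B\Big)^2\le\sum_BED_B^2+\Big(\sum_B|ED_B|\Big)^2\le C(1+N\delta^2)\sum_{i=1}^Ny_i^2 .\qquad∎
$$

## S4 Proof of Lemma 2

We move the units outside $I$ so that $\hat\beta$ varies while $\mathcal L_I$ stays fixed.

**The direction.** Let $\mathcal V$ be the set of $v$ for which $a$ and all the derivatives in Assumption 4(i) are bounded by $1/\varepsilon$. Evaluating at $b=\beta$, put
$$
w(u,v)=1_{\mathcal V}(v)\,(|\pi-t|-3\varepsilon)_+^2\,u(1-u)\,a\,\partial_u\pi,\qquad \Gamma=E(\partial_u\pi\;a\,w^\top).
$$
Both $w$ and $\partial_uw$ are bounded. The matrix $\Gamma$ is positive semidefinite and increases as $\varepsilon\downarrow0$.

If $\Gamma\lambda=0$ for every $\varepsilon$, then $\lambda^\top a\,\partial_u\pi=0$ almost surely on $\{\pi\ne t\}$. The same holds on $\{\pi=t\}$, because for each $v$ the points with $\pi=t$ and $\partial_u\pi\ne0$ are isolated. So $\lambda=0$ by Assumption 4(iii). The null spaces are nested, so we can fix an $\varepsilon$ for which $\Gamma$ is positive definite.

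**The perturbation.** For $h\in\mathbb R^d$ with $\|h\|\le1$, put
$$
U_i^h=U_i+h^\top w(U_i,V_i)/\sqrt N,\qquad X_i^h=x(U_i^h,V_i),
$$
and keep $Z_i$. For large $N$, the map $u\mapsto u^h$ is an increasing bijection of $[0,1]$ that fixes every point with $\pi\in I$. Thus units with scores in $I$ do not move. By the intermediate value theorem, all other units stay on their own side of $I$. Hence $\mathcal L_I$ is unchanged.

The map has derivative $1+O(\|h\|/\sqrt N)$ and changes $\pi\in[\eta,1-\eta]$ by $O(\|h\|/\sqrt N)$, both uniformly. So the likelihood ratio of $(U^h,V,Z)$ to $(U,V,Z)$ is $1+O(\|h\|/\sqrt N)$. For the whole sample, the chi-squared divergence is at most $(1+C\|h\|^2/N)^N-1$, and the total variation distance is therefore at most $C\|h\|$. This bound still holds when $\mathcal L_I$ is adjoined to both samples, since it contains outcomes only for units that do not move.

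**The roots.** Fix $\kappa>0$, and consider
$$
\Psi(h,b)=N^{-1/2}\sum_i\psi(X_i^h,Z_i;b),\qquad\|h\|\le1,\quad\|b-\beta\|\le\kappa/\sqrt N .
$$
By continuity, bounded convergence and the law of large numbers, uniformly on this set,
$$
\partial_h\Psi=\frac1N\sum_i\partial_u\psi(X_i^h,Z_i;b)\,w(U_i,V_i)^\top\to_p-\Gamma .
$$
Here we used $E(\partial_u\psi\mid U,V)=-a\,\partial_u\pi$ at $b=\beta$. Assumption 4(ii) and the bounds on $\mathcal V$ also give $\sup\|\partial_b\Psi\|\le C\sqrt N$ with probability tending to one. So, on an event $\Omega_N$ with probability tending to one, any two zeros $(h,b)$ and $(h',b')$ of $\Psi$ satisfy
$$
\|h-h'\|\le C\|\Psi(h,b)-\Psi(h',b)\|=C\|\Psi(h',b')-\Psi(h',b)\|\le C\sqrt N\|b-b'\|. \tag{S4.1}
$$

**Averaging.** Let $F=\{b:\|b-\beta\|\le\kappa/\sqrt N,\ A_N(b)\text{ occurs}\}$. This set depends only on $\mathcal L_I$, so it is the same for every $h$. On $\Omega_N$, (S4.1) shows that the set of $h$ for which $\Psi(h,\cdot)$ has a zero in $F$ is a Lipschitz image of a subset of $F$. Its volume is therefore at most $(C\sqrt N)^d\,\mathrm{vol}(F)$.

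Let $E_N$ be the event that $\hat\beta$ solves (S1.1) and lies in $F$. Replace the sample by its perturbation, and average over $h$ in the ball of radius $\rho\le1$. The total variation bound and Fubini's theorem give
$$
\mathrm{pr}(E_N)\le C\rho+\mathrm{pr}(\Omega_N^c)+(C\kappa/\rho)^d\sup_b\mathrm{pr}\{A_N(b)\}.
$$
Letting $N\to\infty$ and then $\rho\to0$ shows that $\mathrm{pr}(E_N)\to0$. Hence
$$
\limsup_N\mathrm{pr}\{A_N(\hat\beta)\}\le\limsup_N\mathrm{pr}(\sqrt N\|\hat\beta-\beta\|>\kappa),
$$
and the right side tends to zero as $\kappa\to\infty$. ∎

## S5 Proof of Proposition 1

This section is not used in the proof of Theorem 1.

**The model.** Let $X=(U,\xi_1,\xi_2,\dots)$ have independent uniform coordinates on $(0,1)$. The $\xi_m$ can be read from the digits of one uniform variable, so $X$ may be taken to be bounded and two-dimensional. Set $Y(0)=Y(1)=U$, so that $\Delta=0$.

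Let $b_m=(-1)^m/\log\log m$ for all $m$ large enough that $|b_m|<1/10$. Choose smooth functions $\phi_m\ge0$ with disjoint supports not containing 0, such that $\phi_m(b_m)>0$ and $\sum_m\|\phi_m\|_{C^2}\le1/20$. For $|b|\le1/10$, put
$$
\pi(X;b)=\tfrac12+\tfrac12\big(U-\tfrac12\big)_++b-1\{U\le\tfrac12\}\sum_m\xi_m\phi_m(b),\qquad\beta=0. \tag{S5.1}
$$
Assumption 1, (R1), (R2), (R4) and (R5) hold. Since $|\partial_b\pi-1|\le1/20$ and $\partial_b^2\pi$ is bounded, the model is identified and regular, and its maximum likelihood estimator $\tilde\beta$ is root-$N$ consistent.

**The target order.** Take a smooth $H\ge0$, not identically zero, supported in $(0,1/2)$ and with $|H'|\le1/2$. Define $T$ by
$$
U=T+(2Z-1)H(T).
$$
A change of variables shows that $T$ is uniform, and that
$$
p(t)=\mathrm{pr}(Z=1\mid T=t)=\tfrac12\big\{1+H'(t)+(t-\tfrac12)_+\big\}.
$$
This function is Lipschitz, with values in $[1/4,3/4]$.

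**The estimator.** Call $m$ *matching* if the scores $\pi(X_i;b_m)$ are in the same order as the $T_i$. At $b_m$, the units with $U_i>1/2$ come last and are in the right order, and the others are ordered by their values of $-\xi_m$. Given $(U_i,Z_i)_{i\le N}$, the indices $m$ are thus matching independently, each with probability at least $1/N!$.

Let $\hat\beta=b_m$ for the least matching $m$ with $|b_m-\tilde\beta|\le e^{-N}$. If there is none, use the least matching $m$, which exists almost surely.

Cover $[-N^{-1/4},N^{-1/4}]$ by at most $3e^N$ intervals of length $e^{-N}$. The gaps between neighbouring points $b_m$ there are at most $2\exp\{-\exp(N^{1/4}/2)\}$. For large $N$, each interval therefore contains at least $(N!)^2$ of these points. The probability that some interval contains no matching point is at most $3e^{N-N!}\to0$. Hence $|\hat\beta-\tilde\beta|\le e^{-N}$ with probability tending to one, and (R3) follows.

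**The remaining conditions.** Almost surely, the subclasses are consecutive blocks in the order of the $T_i$. Given the $T_i$, the treatments are independent with means $p(T_i)$. Thus $\mathrm{pr}(W_N^c)\le2K(3/4)^{\lfloor N/K\rfloor}\to0$.

The memberships depend only on the ranks of the $T_i$, which are independent of the sorted pairs $(T_i,Z_i)$. For $k\ne j$, the covariance in (R6) is therefore
$$
\mathrm{cov}\Big\{\sum_{r\in\text{block }k}p(T_{(r)}),\ \sum_{r\in\text{block }j}p(T_{(r)})\Big\}.
$$
Uniform order statistics have variance at most $1/N$, and $p$ is Lipschitz. So this covariance is at most $C(N/K)^2/N$ in absolute value, which is (R6).

**The limit.** Uniformly over $k$ and over the units of subclass $k$, we have $T_i=k/K+o_p(1)$. Since $Y_i=T_i+(2Z_i-1)H(T_i)$, the contrast in subclass $k$ is $2H(k/K)+o_p(1)$, again uniformly. Therefore
$$
\hat\Delta\to_p2\int_0^1H(t)\,dt>0=\Delta .\qquad∎
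$$

A variant shows that Assumption 4 cannot be deleted from case (c). Remove the term $b$ from (S5.1), let each $\phi_m$ attain its maximum at $b_m$, and take $\hat\beta=b_m$ for the least matching $m$ with $|b_m|\le1/N$. Then $\partial_b\pi(X;\hat\beta)=0$, so $\hat\beta$ is an exact, root-$N$ consistent solution of the likelihood equation. The subclasses, and hence the inconsistency, are the same as before.
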